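# ADMISSIBILITY OF NONPARAMETRIC BAYES ESTIMATORS BASED ON BETA PROCESSES AND OTHER LÉVY PRIORS

Claude

*Autonomous unpublished manuscript*

Hjort (1990) found the posterior distribution of a cumulative hazard under beta process priors and other priors with independent increments, and conjectured that the beta process estimators are admissible. We prove this for finite lifetimes, fixed censoring times and nonrandom prior parameters, under squared error integrated against any finite measure. The general priors are covered too, and the Bayes risk need not be finite.

We then suppose that the lifetime distribution is known to be continuous, or smooth. With a continuous prior guess, the beta process estimator of the distribution function remains admissible, as do the Kaplan–Meier and Nelson–Aalen estimators. For a weight measure of full support, and among priors with no fixed jumps and a positive, continuously varying jump intensity, only the beta processes have this property for uncensored samples of every size. Under the same conditions the Bayes estimator of the cumulative hazard is inadmissible whenever two censoring times differ. For beta processes it is also inadmissible in all large samples with a common censoring time or none.

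*AMS subject classifications.* Primary 62C15; secondary 62C10, 62N02, 60G57.

*Key words and phrases.* Admissibility, beta processes, censoring, cumulative hazard, gamma process, Lévy process, nonparametric Bayes.

## 1. Introduction and summary.

Consider $n$ independent, possibly right-censored lifetimes with distribution function $F$ and cumulative hazard $A$. Building on Ferguson (1973), Doksum (1974) and Ferguson and Phadia (1979), Hjort (1990) gave $A$ a prior with independent increments and determined the posterior. His beta processes, with prior guess $A_0$ and strength function $c$, form a conjugate class and have Bayes estimators

$$
\hat A(t)=\int_0^t\frac{c\,dA_0+dN}{c+Y},\qquad \hat F(t)=1-\prod_{[0,t]}(1-d\hat A); \tag{1.1}
$$

see his Theorem 4.2, Corollary 4.1 and Theorem 4.3. Here $N$ counts the observed deaths and $Y$ is the number at risk.

The optimality supplied by these results is an average over a prior that lives on discrete distributions. It says nothing about samples in a marginal null set, nothing when the Bayes risk is infinite, and nothing about competitors designed for continuous lifetimes. In his Section 7H, Hjort conjectured that $\hat A$ is nevertheless admissible in the unrestricted model. He referred to Hjort (1976), which we have not seen, for relevant methods.

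The posterior formula has since been reformulated and extended by Walker and Muliere (1997), Kim (1999) and James (2006), and justified in large samples by Kim and Lee (2001, 2004). The closest finite-sample results concern estimators of maximum likelihood type. Cohen and Kuo (1985) proved admissibility of the empirical distribution function, and Meeden, Ghosh, Srinivasan and Vardeman (1989) that of the Kaplan–Meier estimator; see also Phadia and Yu (1991). These results use models that contain the discrete distributions. For continuous distributions, Brown (1988) and Yu (1989) obtained inadmissibility results under invariant losses, which differ from the loss considered here. We know of no earlier resolution of Hjort's conjecture.

Section 2 sets up the problem and gives a criterion for admissibility. Section 3 strengthens Hjort's theorems by removing both the null set and the need for a finite Bayes risk. An estimator that is nowhere worse than the one given by his posterior formula must equal it at *every* sample (Theorem 3.1). This proves the conjecture. Here and throughout, lifetimes are finite, and censoring times and prior parameters are nonrandom.

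Sections 4 and 5 treat the models of continuous and of smooth cumulative hazards, which the priors do not charge. If $A_0$ is continuous, the estimator $\hat F$ in (1.1) is admissible in both (Theorem 4.1). For priors that are regular in the sense of Section 2.2, and a weight measure of full support, Theorem 4.2 gives a necessary and sufficient condition for admissibility at each sample size. Only beta processes meet it for uncensored samples of all sizes, and the gamma process fails with two observations. Dempsey and McCullagh (2014) singled out homogeneous beta processes, under the name harmonic processes, by the continuity of their predictions at ties. That continuity is an ingredient in Theorem 4.1, and Theorem 4.2 shows that its failure has a cost in risk.

Under the same regularity and support conditions, the cumulative hazard behaves differently. Its Bayes estimator is inadmissible for continuous lifetimes if two censoring times differ and, for beta processes, also for large $n$ if they all agree (Theorem 5.2). Theorem 5.1 supplies a class of admissible estimators, which includes the Nelson–Aalen estimator. Section 6 lists what remains open, and an analytic lemma is placed in the Appendix.

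## 2. Priors, posteriors and risk.

### 2.1. *The decision problem.*

A cumulative hazard is a finite, nondecreasing, right-continuous function $A$ on $[0,\infty)$ with $A(0)=0$ and jumps $A\{z\}\le1$. Its distribution function is the product integral $F(t)=1-\prod_{[0,t]}(1-dA)$. We use three models:

- $\mathscr A$, the cumulative hazards with $A(\infty)=\infty$;
- $\mathscr A_c$, the continuous members of $\mathscr A$;
- $\mathscr A_s$, the infinitely differentiable members of $\mathscr A$.

On $\mathscr A_c$ one has $A=-\log(1-F)$.

The lifetimes $X_1,\dots,X_n$ are independent with distribution $F$, and the censoring times $\tau_1,\dots,\tau_n\in(0,\infty]$ are fixed. The sample $\omega$ consists of the pairs $T_i=\min(X_i,\tau_i)$ and $I\{X_i\le\tau_i\}$. We write $dN(z)$ for the number of deaths observed at $z$, and $Y(z)=\#\{i:T_i\ge z\}$.

Let $W$ be a finite measure on $[0,\infty)$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(W)$. An estimator of a function $\theta(t)=\theta(t,A)$ is a jointly measurable function $\tilde\theta(t,\omega)$. Its risk is

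$$
R(A,\tilde\theta)=E_A\|\tilde\theta-\theta\|^2\in[0,\infty].
$$

Real parameters are included as constant functions of $t$. An estimator is admissible in a model if no other has risk at most as large throughout the model and smaller at some point.

We shall need hazards that diverge but contribute little to the loss. Choose $v_j\ge j$ with $W(v_j,\infty)\le4^{-j}$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Then $G_m(t)=\sum_{j\ge m}\chi(t-v_j)$ satisfies

$$
G_m\in\mathscr A_s,\qquad G_m=0\ \text{on }[0,m],\qquad \|G_m\|\le2^{1-m}. \tag{2.1}
$$

### 2.2. *Lévy priors.*

A *Lévy prior* makes $A$ the sum of two independent parts. The first has independent jumps at the points $z$ of a finite set $M\subset(0,\infty)$, with laws $f_z$ on $[0,1)$ that charge $(0,1)$. The second has a jump of size $s$ at time $z$ for each point $(s,z)$ of a Poisson process with intensity $a_z(ds)\,dH(z)$. Here $H$ is continuous and nondecreasing, and $a_z$ is a measurable family of measures on $(0,1)$. Put

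$$
k_y(z)=\int s(1-s)^y\,a_z(ds),\qquad y=0,1,\dots.
$$

We assume that $0<k_0(z)<\infty$ for all $z$, so that the formulae below make sense at every sample, and that $\int_0^tk_0\,dH<\infty$ for all $t$. The prior is *regular* if $M$ is empty, $H$ is strictly increasing and every $k_y$ is continuous on $[0,\infty)$.

For a sample $\omega$, let $\ell_z(s)=s^{dN(z)}(1-s)^{Y(z)-dN(z)}$. Define $\mathscr Q_\omega$ as the law of the process with the following independent components:

- a Poisson part with intensity $(1-s)^{Y(z)}a_z(ds)\,dH(z)$;
- at each $z\in M$, a jump with law proportional to $\ell_z(s)f_z(ds)$;
- at each death time $z\notin M$, a jump with law proportional to $\ell_z(s)a_z(ds)$.

The *pattern* of a sample records who is censored, who dies at each point of $M$, and how the other deaths fall into groups of ties. The next result is known; see Hjort (1990), Kim (1999) and James (2006). We recall the Poisson argument, in the manner of James.

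**PROPOSITION 2.1.** *Let all censoring times be finite. Then $\mathscr Q_\omega$ is a version of the posterior. On a pattern with $p$ groups, the marginal law of the sample has density*

$$
\exp\Big\{-\int\sum_{y<Y(z)}k_y(z)\,dH(z)\Big\}\prod_{z\in M}\int\ell_z\,df_z\ \prod_{j=1}^p\int\ell_{u_j}\,da_{u_j} \tag{2.2}
$$

*with respect to $dH(u_1)\cdots dH(u_p)$, where the $u_j$ are the death times of the groups.*

PROOF. Since $A$ is purely atomic, a sample has probability $\prod_z\ell_z(A\{z\})$ given $A$. A sum over samples with a given pattern is a sum over $p$-tuples of distinct Poisson points. By the multivariate Mecke equation [Last and Penrose (2018), Theorem 4.4], its mean is found by adding $p$ points to the process and integrating them against the intensity. The original points contribute the factor $\prod(1-s)^{Y(z)}$. By the Poisson Laplace functional, this factor has the exponential in (2.2) as its mean, and weighting by it multiplies the intensity by $(1-s)^{Y(z)}$. □

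Write $\hat\theta=\int\theta\,d\mathscr Q_\omega$. The continuous part of $\hat A$ is $\int k_Y\,dH$, a single death at $z\notin M$ gives it the jump $1-k_{Y(z)}(z)/k_{Y(z)-1}(z)$, and $\hat F=1-\prod(1-d\hat A)$.

For the beta process, $A_0$ is a cumulative hazard with finitely many jumps. The function $c\ge0$ is piecewise continuous, by which we mean bounded with finitely many discontinuities on each bounded interval. The set $M$ consists of the jump times of $A_0$, the measure $dH$ is $c$ times the continuous part of $dA_0$, and

$$
a_z(ds)=s^{-1}(1-s)^{c(z)-1}ds,\qquad f_z=\operatorname{beta}\big\{c(z)A_0\{z\},\,c(z)(1-A_0\{z\})\big\}.
$$

If $c>0$ and the jumps of $A_0$ are less than 1, this is a Lévy prior with $k_y=1/(c+y)$, and it yields (1.1). In the remaining cases we define $\hat A$ and $\hat F$ directly by (1.1), with $0/0=0$. The choice $c\equiv0$ gives the Nelson–Aalen and Kaplan–Meier estimators.

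### 2.3. *A criterion for admissibility.*

The following lemma combines the method of Blyth (1951) with the stepwise Bayes idea of Hsuan (1979) and Brown (1981). It allows different parts of the sample space to lose their prior mass at arbitrary rates.

**LEMMA 2.1.** *Suppose that $R(A,\tilde\theta)\le R(A,\hat\theta)$ throughout a model, and put $g=\tilde\theta-\hat\theta$. For $0<\eta\le1$ and all large integers $m$, let $\mathscr P_{\eta,m}$ be a law for $(A,\omega,\xi)$, where $\xi$ is an auxiliary variable. Under this law let $A$ lie in the model and let $\omega$ given $A$ have its sampling distribution. Write $\mathscr E_{\eta,m}$ for expectation and $\theta_{\eta,m}=\mathscr E_{\eta,m}(\theta\mid\omega,\xi)$. Assume:*

(a) $\mathscr E_{\eta,m}\|\hat\theta-\theta\|^2<\infty$.

(b) *$\|\theta_{\eta,m}-\hat\theta\|\le\rho(\eta)+r_{\eta,m}$, where the finite constants $\rho(\eta)$ tend to $0$ with $\eta$, and $\mathscr E_{\eta,m}r_{\eta,m}^2\to0$ as $m\to\infty$ for each $\eta$.*

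(c) *The law of $(\omega,\xi)$ under $\mathscr P_{\eta,m}$ has a density between $w_J(\eta)/C$ and $Cw_J(\eta)$ with respect to its law under $\mathscr P_{1,m}$. Here $J=J(\omega,\xi)$ ranges over a fixed finite set, the numbers $w_j(\eta)>0$ do not depend on $m$, and $C$ is constant.*

*Then $\mathscr E_{1,m}\|g\|^2\to0$ as $m\to\infty$.*

PROOF. Write $\mathscr E=\mathscr E_{\eta,m}$. The risk inequality and (a) show that $\mathscr E\|g\|^2$ is finite and that

$$
\mathscr E\|g\|^2\le2\mathscr E\langle g,\theta_{\eta,m}-\hat\theta\rangle
\le2\rho(\eta)\mathscr E\|g\|+\tfrac12\mathscr E\|g\|^2+2\mathscr Er_{\eta,m}^2 .
$$

Taking $\eta=1$, we see that the numbers $q_{j,m}=\mathscr E_{1,m}\|g\|^2I\{J=j\}$ stay bounded as $m\to\infty$. Consider any subsequence along which they converge, say to $q_j$. By (c) and the Cauchy–Schwarz inequality,

$$
\sum_jw_j(\eta)q_j\le4C^2\rho(\eta)\sum_jw_j(\eta)q_j^{1/2}\qquad\text{for every }\eta .
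$$

If some $q_j$ is positive, this fails once $4C^2\rho(\eta)$ is below the least positive $q_j^{1/2}$. So every $q_j$ is zero. □

## 3. The unrestricted model.

**THEOREM 3.1.** *Let $n$, the censoring times and the finite measure $W$ be arbitrary. Consider either of the following cases.*

(i) *$\hat\theta=\int\theta\,d\mathscr Q_\omega$ for a Lévy prior, where $\theta$ is $A$, or $F$, or a bounded measurable real function of the restriction of $A$ to a bounded interval.*

(ii) *$\theta$ is $A$ or $F$, and $\hat\theta$ is given by (1.1), with $c\ge0$ piecewise continuous and $A_0$ having finitely many jumps.*

*If $R(A,\tilde\theta)\le R(A,\hat\theta)$ for all $A\in\mathscr A$, then $\|\tilde\theta(\cdot,\omega)-\hat\theta(\cdot,\omega)\|=0$ for every sample $\omega$. In particular, $\hat\theta$ is admissible in $\mathscr A$.*

PROOF. Fix a sample $\omega^*$, and let $D$ consist of $M$ and the death times in $\omega^*$. Let $m$ exceed all points of $D$, all times in $\omega^*$, and the end of the interval mentioned in (i).

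We first choose jump laws $f_{u,\eta}$ for $u\in D$. In case (i), keep $f_u$ for $u\in M$. For $u\notin M$ let

$$
f_{u,\eta}(ds)\propto\delta_0(ds)+\eta^2\frac{s}{s+\eta}\,a_u(ds).
$$

The second term has mass at most $\eta k_0(u)$. As $\eta\to0$, the law proportional to $s^d(1-s)^{y-d}f_{u,\eta}(ds)$ therefore tends in total variation to $\delta_0$ if $d=0$. If $1\le d\le y$, it tends in total variation to the law proportional to $s^d(1-s)^{y-d}a_u(ds)$, by dominated convergence. These limits are the jump laws prescribed by $\mathscr Q_\omega$ when $dN(u)=d$ and $Y(u)=y$.

In case (ii), write $c=c(u)$ and let

$$
f_{u,\eta}=\operatorname{beta}\big\{cA_0\{u\}+\eta^2,\ c(1-A_0\{u\})+\eta\big\}.
$$

The updated mean $(cA_0\{u\}+\eta^2+d)/(c+\eta+\eta^2+y)$ tends to the jump in (1.1), also when $c=y=0$. The set $\{c=0\}$ is $H$-null, so $a_z$ may be defined arbitrarily there.

Under $\mathscr P_{\eta,m}$, let $A$ on $[0,m]$ have the given Poisson part and jumps with laws $f_{u,\eta}$ at $D$. After $m$, let $dA=k_0\,dH+dG_m$, which is nonrandom. Then $A\in\mathscr A$. No auxiliary variable is needed. Proposition 2.1 applies to the data up to time $m$, and given these the later data have a law free of $\eta$ and of $A$.

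By (2.2), condition (c) holds with $C=1$ and $J=(dN(u),Y(u))_{u\in D}$.

We turn to (b). In case (i), the posterior on $[0,m]$ differs from $\mathscr Q_\omega$ only in the independent jumps at $D$. In case (ii), the posterior mean of $A$ on $[0,m]$ differs from (1.1) only in those jumps. Since $J$ takes finitely many values, the convergences above give

$$
\sup_{t\le m}|\theta_{\eta,m}(t)-\hat\theta(t)|\le\varepsilon(\eta)\quad\text{a.s.}, \tag{3.1}
$$

with constants $\varepsilon(\eta)\to0$ that do not depend on $m$. For $F$ we have used $|\prod x_i-\prod x_i'|\le\sum|x_i-x_i'|$, valid for factors in $[0,1]$. When $\theta$ is bounded, (a) is trivial, and (b) follows with $r_{\eta,m}$ a multiple of $W(m,\infty)^{1/2}$.

When $\theta=A$, the increment of $\theta_{\eta,m}-\hat A$ over $(m,t]$ is

$$
G_m(t)+\int_m^t(k_0-k_Y)\,dH-\sum_{m<z\le t}\hat A\{z\}.
$$

Since $0\le k_0-k_Y\le k_0I\{Y>0\}$, the last two terms together are bounded in absolute value by

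$$
V=n+\sum_{i:T_i>m}\{A(T_i)-A(m)\}.
$$

Given $X_i>m$, the variable $A(X_i)-A(m)$ is standard exponential. Hence $\mathscr E_{\eta,m}V^2\le9n^2$, and (b) holds with $r_{\eta,m}=\|G_m\|+VW(m,\infty)^{1/2}$. Condition (a) follows too. Indeed $A-\theta_{\eta,m}$ is constant after $m$, and $A(m)$ has a finite second moment, having finite mean and independent increments with jumps below 1.

Lemma 2.1 now gives $\mathscr E_{1,m}\|g\|^2\to0$. By (2.2), $\omega^*$ has a positive probability under $\mathscr P_{1,m}$ that does not depend on $m$. Therefore $\|g(\cdot,\omega^*)\|=0$. □

REMARK 3A. Because the conclusion holds at every sample, admissibility extends to any larger model with the same samples. If all censoring times are finite, defective distributions may thus be added. What must be excluded is the recording of an infinite lifetime. Take $c=1$, $\|A_0\|=\infty$ and no censoring. The estimator $\hat A$ then has infinite risk whenever the sample $(\infty,\dots,\infty)$ has positive probability, and replacing it by $0$ on that sample improves it at $A=0$.

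## 4. Estimating a continuous distribution function.

### 4.1. *Beta processes.*

Admissibility does not in general pass to a submodel. The priors used in Section 3 are no longer available, so we smooth their atoms.

**THEOREM 4.1.** *Let $A_0$ be continuous and $c\ge0$ piecewise continuous. For all $n$, all censoring times and all finite $W$, the estimator $\hat F$ in (1.1) is admissible in $\mathscr A_c$ and in $\mathscr A_s$.*

PROOF. Suppose that $\tilde F=\hat F+g$ is nowhere worse than $\hat F$ in the model. Let $F^*$ be any distribution in the model, and fix an integer $b$. For $\mathscr A_c$, let $\nu$ be $F^*$ restricted to $(0,b]$. For $\mathscr A_s$, let $\nu$ be Lebesgue measure on $(0,b]$. Regarding $g$ as a function of the lifetimes, we shall show that

$$
\|g\|=0\qquad\nu^n\text{-a.e.} \tag{4.1}
$$

Since $b$ is arbitrary, the two risks then agree at $F^*$.

*The discrete prior.* Replacing $dA_0$ by $I\{c>0\}dA_0$ leaves (1.1) unchanged, so assume that $A_0$ does not charge $\{c=0\}$. Let $\nu_s$ be the part of $\nu$ that is singular to $dA_0$, carried by an $A_0$-null set $\mathscr N$. Put

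$$
c_\eta=c+\eta I\{c=0\},\qquad dA_{0,\eta}=dA_0+\eta\,d\nu_s .
$$

Let $A^\circ$ have the Lévy prior with $a_z(ds)=s^{-1}(1-s)^{c_\eta(z)-1}ds$ and $dH=c_\eta\,dA_{0,\eta}$. Let $F^\circ$ be its distribution function, and draw $X_1^\circ,\dots,X_n^\circ\in(0,\infty]$ from $F^\circ$. For $m\ge b$, let $\xi$ be these lifetimes censored at $\min(\tau_i,m)$.

*Smoothing.* Cut $(0,m]$ into left-open cells at the multiples of $2^{-m}$ and at the censoring times. Give each cell $I$ a continuous probability measure $\mu_I$, as follows.

- For $\mathscr A_c$, take $\mu_I=\nu(\cdot\mid I)$ if $\nu(I)>0$, and the uniform law otherwise.
- For $\mathscr A_s$, take a smooth density, compactly supported in the interior of $I$, that is at least $1/|I|$ outside a set of length $2^{-m}|I|$.

In both cases there are sets $V_m\subset(0,b]$ with $\nu(V_m^c)\le b2^{-m}$ such that $\mu_I\ge\nu(\cdot\cap V_m\mid I)$ whenever $\nu(I)>0$.

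Let $F$ spread the mass $F^\circ(I)$ over each cell according to $\mu_I$, and let it have hazard $dG_m$ after $m$. Since $F^\circ(m)<1$, the function $A=-\log(1-F)$ belongs to the model. If $X_i^\circ\in I$, draw $X_i$ from $\mu_I$. If $X_i^\circ>m$, draw it from the law with cumulative hazard $G_m$. Given $A^\circ$, the $X_i$ are independent with distribution $F$. Let $\omega$ be their censored sample.

This defines $\mathscr P_{\eta,m}$. Since censoring times up to $m$ are cell boundaries, the law of $\omega$ given $(A^\circ,\xi)$ depends on neither $A^\circ$ nor $\eta$. Condition (a) of Lemma 2.1 is trivial.

*Condition* (c). It suffices to compare the laws of $\xi$, using (2.2). The exponent is minus the integral of $\sum_{y<Y}c_\eta/(c_\eta+y)$ against $dA_{0,\eta}$. The part of this integral due to $A_0$ is free of $\eta$, and the rest lies between $0$ and $n\nu(0,b]$.

A group of $d$ deaths at $u$, with $y$ at risk, contributes $\mathrm B(d,c_\eta(u)+y-d)\,c_\eta(u)\,dA_{0,\eta}(u)$, where $\mathrm B$ is the beta function. The ratio to its value at $\eta=1$ is

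$$
\begin{cases}1,&u\notin\mathscr N,\\ \eta,&u\in\mathscr N,\ c(u)>0,\\ \eta^2\,\mathrm B(d,\eta+y-d)/\mathrm B(d,1+y-d),&u\in\mathscr N,\ c(u)=0.\end{cases}
$$

So (c) holds if $J$ lists $d$, $y$ and the applicable case for each group.

*Condition* (b). Let $\hat F_\eta$ be (1.1) with parameters $c_\eta$ and $A_{0,\eta}$. Then

$$
\theta_{\eta,m}-\hat F(\omega)=\{\hat F_\eta(\xi)-\hat F(\xi)\}+\mathscr E_{\eta,m}(F-F^\circ\mid\xi)+\{\hat F(\xi)-\hat F(\omega)\}. \tag{4.2}
$$

The corresponding hazard estimates satisfy $|d\hat A_\eta-d\hat A|\le\eta(d\nu_s+dN)$. The first term is therefore bounded by $\eta\{\nu(0,b]+n\}$.

Now fix $\eta$ and $t$, and let $m\to\infty$ with $A^\circ$ and the $X_i^\circ$ held fixed. Almost surely $F^\circ$ is continuous at $t$, so $F(t)\to F^\circ(t)$. Almost surely, too, the finite $X_i^\circ$ avoid $t$, the censoring times and the discontinuities of $c$. A group of $d$ tied deaths at $u<t$ in $\xi$ becomes $d$ single deaths in $\omega$, at times tending to $u$. Their joint factor in $1-\hat F(t,\omega)$ tends to

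$$
\prod_{i=0}^{d-1}\Big\{1-\frac1{c(u)+y-i}\Big\}=1-\frac d{c(u)+y}, \tag{4.3}
$$

which is the factor of the group in $1-\hat F(t,\xi)$. On $[0,t]$ the two functions $Y$ differ on at most $n$ cells, whose $A_0$-measure tends to zero. Hence $\hat F(t,\xi)-\hat F(t,\omega)\to0$ a.s. By Jensen's inequality and dominated convergence, the norms of the last two terms in (4.2) tend to zero in mean square. This proves (b).

*Conclusion.* Lemma 2.1 gives $\mathscr E_{1,m}\|g\|^2\to0$. Apply (2.2) with $\eta=1$ and censoring at $b$, to the pattern of $n$ distinct deaths. Since $\nu\ll dA_{0,1}$, the law of $(X_1^\circ,\dots,X_n^\circ)$ dominates $\phi\,d\nu^n$ for some function with $0<\phi\le1$. Let $\phi_m$ be the $\nu^n$-average of $\phi$ over products of cells. The law of $(X_1,\dots,X_n)$ then dominates $\phi_mI_{V_m^n}\,d\nu^n$.

By martingale convergence and the Borel–Cantelli lemma, $\phi_mI_{V_m^n}\to\phi$ a.e. Fatou's lemma gives $\int\|g\|^2\phi\,d\nu^n=0$, which is (4.1). □

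REMARK 4A. The case $c\equiv0$ shows that no smoothing of the Kaplan–Meier estimator, or of the empirical distribution function, dominates it over $\mathscr A_s$. Taking $c$ proportional to $e^{-A_0}$, with $A_0\in\mathscr A_c$, covers the Dirichlet process estimator of Susarla and Van Ryzin (1976).

### 4.2. *A converse.*

To prove inadmissibility we exhibit a favourable bet against the estimator, in the tradition of Freedman and Purves (1969). Let $\theta$ be $A$ or $F$, and let $U_0,\dots,U_l$ be disjoint compact intervals of positive $W$-measure. A *bet* is a quantity

$$
Z_{\mathbf t}=\sum_{i=0}^l\gamma_i(\mathbf t,\omega)\{\theta(t_i)-\hat\theta(t_i)\},\qquad\mathbf t\in U_0\times\dots\times U_l,
$$

with bounded measurable *stakes* $\gamma_i$.

**LEMMA 4.1.** *Suppose that the stakes vanish outside events $\Omega_{\mathbf t}$, jointly measurable in $(\mathbf t,\omega)$, and that for some $\varepsilon>0$,*

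$$
E_AZ_{\mathbf t}\ge\varepsilon P_A(\Omega_{\mathbf t})\qquad\text{for all }\mathbf t\text{ and all }A\in\mathscr A_c .
$$

*Then some estimator is nowhere worse than $\hat\theta$ on $\mathscr A_c$. It is strictly better at each $A$ with $R(A,\hat\theta)<\infty$ and $P_A(\Omega_{\mathbf t})>0$ for all $\mathbf t$.*

PROOF. Let $\overline W$ be the product of the laws $W(\cdot\mid U_i)$. For $t\in U_i$, let $g(t,\omega)$ be the $\overline W$-mean of $\gamma_i$ given $t_i=t$, divided by $W(U_i)$. Put $g=0$ elsewhere. Then $\langle g,\theta-\hat\theta\rangle=\int Z_{\mathbf t}\,d\overline W$. By Jensen's inequality, $\|g\|^2\le C\int I_{\Omega_{\mathbf t}}\,d\overline W$ for a constant $C$. Hence

$$
R\big(A,\hat\theta+(\varepsilon/C)g\big)\le R(A,\hat\theta)-(\varepsilon^2/C)\int P_A(\Omega_{\mathbf t})\,d\overline W.\qquad\square
$$

**THEOREM 4.2.** *Let $\hat F$ be the Bayes estimator for a regular Lévy prior, and let $W$ charge every open interval. Put $n(z)=\#\{i:\tau_i>z\}$. The following are equivalent.*

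(i) *$\hat F$ is admissible in $\mathscr A_c$.*

(ii) *$\hat F$ is admissible in $\mathscr A_s$.*

(iii) *For every $z>0$, the sequence $1/k_y(z)$, $y=0,\dots,n(z)$, is affine in $y$.*

*Without censoring, these conditions hold for every $n$ if and only if the prior is a beta process.*

PROOF. Put $c=k_1/(k_0-k_1)$, which is positive and continuous, and $dA_0=k_0\,dH$. Condition (iii) says that $k_y=k_0c/(c+y)$ at $z$ for $y\le n(z)$. In that case $\hat F$ equals (1.1) on samples with no tied deaths and no death at a censoring time. So (i) and (ii) follow from Theorem 4.1.

If the identity holds for all $y$, uniqueness in the Hausdorff moment problem gives $s\,a_z(ds)=k_0c(1-s)^{c-1}ds$, and the prior is a beta process. Conversely, a regular beta process satisfies (iii).

Now suppose that (iii) fails. For some $z>0$ and $2\le y\le n(z)$, with the $k$'s evaluated at $z$,

$$
\Delta=k_{y-2}k_{y-1}\Big(\frac1{k_y}-\frac2{k_{y-1}}+\frac1{k_{y-2}}\Big)\ne0 .
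$$

With $\alpha=k_{y-1}/k_y-1$ and $\beta=k_{y-2}/k_{y-1}-1$, we have $\Delta=\alpha k_{y-2}-\beta k_{y-1}$.

Number the individuals so that $\tau_1,\dots,\tau_y>z$. Take $U_0,U_1,U_2$, in increasing order, inside a small neighbourhood of $z$ that lies below these censoring times. Let $I_1=(t_0,t_1]$, $I_2=(t_1,t_2]$ and $I_3=(t_2,\infty)$, and put $p_j=F(I_j)$. Let $\hat p_1=\hat F(I_1)$, $\hat p_2=\hat F(I_2)$ and $\hat p_3=1-\hat F(t_2)$. The number $h=H(t_1)-H(t_0)$ is bounded away from zero on $U_0\times U_1$, and we may assume $h\le1$. Put $x=p_1/h$.

Let $\Omega_0$ be the event that $T_i>t_2$ for $3\le i\le y$ and $T_i\le t_0$ for $i>y$, and let $\pi$ be its probability. We may suppose $\pi>0$, since all stakes will vanish outside $\Omega_0$. The observable events

$$
\Omega_{jl}=\Omega_0\cap\{X_1\in I_j,\ X_2\in I_l\}
$$

have probabilities $\pi p_jp_l$. Define

$$
Z_1=x-\frac{\hat p_1}{h\hat p_3}\,p_3,\qquad Z_2=p_2-\frac{\hat p_2}{\hat p_3}\,p_3 .
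$$

Both are linear combinations of the errors $F(t_i)-\hat F(t_i)$ with observable coefficients.

Under $\mathscr A_c$ there are a.s. no tied deaths, and we put all stakes equal to zero on samples that have them. A single death with $i$ at risk multiplies $1-\hat F$ by $k_i/k_{i-1}$. By regularity, $\hat p_3\ge\sigma$ for a constant $\sigma>0$. Moreover, uniformly as the neighbourhood shrinks,

$$
\frac{\hat p_1}{h\hat p_3}\to\begin{cases}k_{y-1}&\text{on }\Omega_{23},\\k_{y-2}&\text{on }\Omega_{22},\end{cases}
\qquad
\frac{\hat p_2}{\hat p_3}\to\begin{cases}\alpha&\text{on }\Omega_{23},\\\beta&\text{on }\Omega_{12}.\end{cases}
$$

Put $\Sigma=p_2p_3+xp_2+p_2^2$. Consider the four bets $Z_1I_{\Omega_{23}}$, $Z_2I_{\Omega_{12}}/h$, $Z_2I_{\Omega_{23}}$ and $Z_1I_{\Omega_{22}}$. Their means, divided by $\pi$, are

$$
\begin{aligned}
b_1&=p_2p_3(x-k_{y-1}p_3),&b_2&=xp_2(p_2-\beta p_3),\\
b_3&=p_2p_3(p_2-\alpha p_3),&b_4&=p_2^2(x-k_{y-2}p_3),
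\end{aligned}
$$

up to errors $o(1)p_3\Sigma$, where $o(1)$ is uniform in $A$ and $\mathbf t$. Direct calculation gives

$$
b_2+\beta b_1-b_4-k_{y-2}b_3=\Delta p_2p_3^2,
\qquad
b_1+b_3+(1+k_{y-1}+\alpha)p_2p_3^2=p_3\Sigma .
$$

Since $\Delta\neq0$, a fixed linear combination of the four bets has mean at least $\frac12\pi p_3\Sigma$, provided the neighbourhood is small enough. Add the bet

$$
\tfrac12(\hat p_3-p_3)\big(I_{\Omega_{23}}+I_{\Omega_{12}}/h+I_{\Omega_{22}}\big),
$$

whose mean is at least $\frac12\pi(\sigma-p_3)\Sigma$. The total has mean at least

$$
\tfrac12\sigma\pi\Sigma\ge\tfrac12\sigma P_A(\Omega_{23}\cup\Omega_{12}\cup\Omega_{22}).
$$

Lemma 4.1 gives an estimator that is nowhere worse on $\mathscr A_c$ and better at every strictly increasing $A$. So (i) and (ii) both fail. □

REMARK 4B. Let $-\log(1-F)$ be a gamma process, with intensity $x^{-1}e^{-\lambda x}dx\,dH(z)$, where $\lambda>0$ and $H$ is continuous and strictly increasing. Then $k_y=\log\{1+1/(\lambda+y)\}$, and

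$$
1/k_y=\int_0^1(\lambda+y)^{1-u}(\lambda+y+1)^u\,du
$$

is strictly concave in $y$. For $W$ of full support, the Bayes estimator of $F$ is therefore inadmissible in $\mathscr A_c$ and $\mathscr A_s$ for every $n\ge2$, whatever the censoring times.

## 5. Estimating a continuous cumulative hazard.

### 5.1. *Admissible estimators.*

Smoothing an atom of hazard $s$ produces continuous hazard $-\log(1-s)$. This suggests estimating a continuous $A$ by the posterior mean of $B=-\log(1-F)$. For a beta process with $c>0$ and continuous $A_0$, that mean is

$$
\hat B(t)=\int_0^tc\,\psi'(c+Y)\,dA_0+\sum_{z\le t}\ \sum_{i=1}^{dN(z)}\frac1{c(z)+Y(z)-i}, \tag{5.1}
$$

where $\psi$ is the digamma function; compare Hjort [(1990), Section 7A].

**THEOREM 5.1.** *Let $A_0$ be continuous and bounded, and let $c$ be piecewise continuous with $\inf c>0$. For all $n$, all censoring times and all finite $W$, $\hat B$ is an admissible estimator of $A$ in $\mathscr A_c$ and in $\mathscr A_s$. So is the Nelson–Aalen estimator.*

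PROOF. Use the laws $\mathscr P_{\eta,m}$ from the proof of Theorem 4.1, where now $c_\eta=c$. Condition (c) and the concluding step are unchanged, so only (a) and (b) need checking.

Put $B^\circ=-\log(1-F^\circ)$. The mean and variance of $B^\circ(\infty)$ are $\int c\psi'(c)\,dA_{0,\eta}$ and $\int c|\psi''(c)|\,dA_{0,\eta}$. Both are finite, because $\inf c>0$ makes the integrands bounded. Also $0\le A-G_m\le B^\circ(\infty)$, and $\hat B$ is bounded by a constant. This gives (a).

Decompose as in (4.2), with $A,B^\circ,\hat B$ in place of $F,F^\circ,\hat F$. The first term is at most $\eta\int c\psi'(c)\,d\nu_s$. For fixed $t$, $A(t)\to B^\circ(t)$ a.s. The jumps of (5.1) at $d$ coalescing single deaths add up in the limit to its jump at $d$ tied deaths, which replaces (4.3). Dominated convergence and (2.1) give (b).

For $c\equiv1$ and $A_0=0$, (5.1) equals $\int dN/Y$ on samples without tied deaths. □

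If $W$ has bounded support, the boundedness of $A_0$ is no restriction, since $A_0$ can be stopped after that support.

### 5.2. *Inadmissibility of the Bayes estimator.*

**THEOREM 5.2.** *Let $W$ charge every open interval. The Bayes estimator $\hat A$ is inadmissible in both $\mathscr A_c$ and $\mathscr A_s$ in each of the following cases.*

(i) *The prior is a regular Lévy prior, and the censoring times are not all equal.*

(ii) *The prior is a beta process with $c$ positive and continuous on $[0,\infty)$ and $A_0$ continuous and strictly increasing. All censoring times equal $\tau\in(0,\infty]$, and $n\ge n_0$, where $n_0$ depends only on $c$, $A_0$ and $\tau$.*

PROOF. We first find a point of $\mathscr A_s$ at which Lemma 4.1 will give strict improvement. With $A_0=\int k_0\,dH$, we have $|\hat A-A_0|\le n+\sum_iA_0(X_i)$. Choose a strictly increasing $A\in\mathscr A_s$ within uniform distance 1 of $A_0+G_1$. Then $A_0(X_i)\le A(X_i)+1$, and $A(X_i)$ is standard exponential, so $R(A,\hat A)<\infty$. All the events on which we bet below have positive probability under this $A$.

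Both cases use the following inequality. For $L>1$, for $e,e',x\ge0$ and with $q=\exp(-x)$,

$$
(1-L)(x-e)+Lq(x-e')+(1-q)\{(L-\tfrac12)x-1\}\ge(L-1)e-Le'. \tag{5.2}
$$

Indeed, the left side equals $\frac12(1+q)x-(1-q)+(L-1)e-Lqe'$, and $x/2\ge\tanh(x/2)=(1-q)/(1+q)$. We shall take $L=1/j+1/4$ for some $j\in(0,1)$, so that

$$
(L-1)-L(1-j)=j/4>0,\qquad(L-\tfrac12)j=1-j/4<1. \tag{5.3}
$$

For $t_0<t_1$, write $Z=A(t_0,t_1]-\hat A(t_0,t_1]$.

*Case* (i). Number the individuals so that $z=\tau_1<\tau_2$, and let $j=1-k_1(z)/k_0(z)$. For $0<t_0\le z<t_1<\tau_2$, put

$$
e=\int_z^{t_1}k_0\,dH,\qquad e'=\int_{t_0}^{t_1}k_1\,dH,\qquad j'=\int_{t_0}^{t_1}k_0\,dH+\sup_{[t_0,t_1]}\Big(1-\frac{k_1}{k_0}\Big).
$$

By (5.3), we have $(L-1)e>Le'$ and $(L-\frac12)j'<1$ when $t_0=z$ and $t_1$ is near $z$. By continuity there are compact intervals $U_0\subset(0,z)$ and $U_1\subset(z,\tau_2)$ on whose product $(L-1)e-Le'\ge\varepsilon_0>0$ and $(L-\frac12)j'\le1$.

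We bet on $Z$ only on the event $\Omega_0$ that $T_i\le t_0$ for all $i\ge3$. Put $x=A(z,t_1]$, $q=\exp(-x)$ and $\pi=P_A(\Omega_0)F(t_0)\{1-F(z)\}$. The stakes are as follows.

| Event, within $\Omega_0$ | Probability | $\hat A(t_0,t_1]$ | Stake |
|---|---|---|---|
| $X_2\le t_0,\ X_1>z$ | $\pi$ | $\ge e$ | $1-L$ |
| $X_1\le t_0,\ X_2>t_1$ | $\pi q$ | $=e'$ | $L$ |
| $X_1\le t_0,\ z<X_2\le t_1$ | $\pi(1-q)$ | $\le j'$ | $L-\frac12$ |

The part $A(t_0,z]$ of $Z$ contributes $\frac12\pi(1+q)A(t_0,z]\ge0$ to the mean. By (5.2), the rest contributes at least $\varepsilon_0\pi$. The three events have total probability $2\pi$, so Lemma 4.1 applies.

*Case* (ii). Let $j=1/\{c(0)+2\}$. By (5.3) and continuity at $0$, we can choose a compact interval $U_1\subset(0,\tau)$ and constants $e,e'\ge0$ with $\varepsilon_0=(L-1)e-Le'>0$, such that for $t_1\in U_1$ and all sufficiently small $t_0$,

$$
\int_{t_0}^{t_1}\frac{c\,dA_0}{c+1}\ge e,\qquad\int_{t_0}^{t_1}\frac{c\,dA_0}{c+2}\le e',\qquad(L-\tfrac12)\Big\{A_0(t_1)+\sup_{[0,t_1]}\frac1{c+2}\Big\}\le1 .
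$$

In particular $A_0(t_1)\le1$. These choices do not involve $n$.

Put $x=A(t_0,t_1]$ and $q=\exp(-x)$. Let $y$ and $v$ be the numbers surviving $t_0$ and $t_1$. Given $y$, the variable $v$ is binomial $(y,q)$. Place the following stakes on $Z$, where $0<\delta<\frac12\varepsilon_0\exp(-3)$.

- If $y=1$, stake $1-L$ when $v=1$, and $\delta$ when $v=0$.
- If $y=2$, stake $L$ when $v=2$, and $\frac12(L-\frac12)$ when $v=1$.

Given $y=1$ and $y=2$, respectively, the conditional means are at least

$$
\begin{aligned}
f_1(q)&=(1-L)q(x-e)+\delta(1-q)\{\min(x,3)-2\},\\
f_2(q)&=Lq^2(x-e')+q(1-q)\{(L-\tfrac12)x-1\}.
\end{aligned}
$$

These functions extend continuously to $[0,1]$. By (5.2), they satisfy there

$$
f_1+f_2\ge\varepsilon_0q+\delta(1-q)\{\min(x,3)-2\}>0 .
$$

The probabilities of $y=1$ and $y=2$ stand in an unknown ratio. We compensate by betting on $A(t_0)$ as well. Apply Lemma A.1 to $f_1$, $f_2$ and $\kappa=c(0)+1$. Fix $n\ge n_0$, and use the notation of that lemma.

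Put $S=\exp\{-A(t_0)\}$. We bet only when $1\le y\le K$. Since $K<n$, this event has probability zero if $S=1$. Otherwise put $\lambda=nS/(1-S)$. The probability of $y$ survivors is

$$
\pi_y=\binom ny n^{-y}(1-S)^n\lambda^y\le(1-S)^n\lambda^y .
$$

On this event, a.s.,

$$
\hat A(t_0)-A(t_0)=\sum_{i=y+1}^n\frac1{c(0)+i}+\log S+o(1)=\varphi_n(\lambda)-\psi(y+\kappa)+o(1),
$$

where $o(1)\to0$ as $t_0\to0$, uniformly in $A$ and in the sample.

Since $P_y$ has degree at most $y$, some function of $v$ has conditional mean $P_y(q)$. Stake that function on $\hat A(t_0)-A(t_0)$. For $y=1,2$, add $\beta_y$ times the bet on $Z$ described above. Finally, multiply all stakes by $n^y/\binom ny$. By (A.1), the total has mean at least

$$
\{1-o(1)\}(1-S)^n\sum_{y=1}^K\lambda^y .
$$

For $t_0$ in a compact interval $U_0$ close enough to $0$, this is at least $\frac12\sum_{y=1}^K\pi_y$. Lemma 4.1 completes the proof. □

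## 6. Further developments.

**6A.** *Small samples with a common censoring time.* Lemma A.1 rests on compactness and gives no value for $n_0$. We have not determined whether $\hat A$ is admissible in $\mathscr A_c$ for the smaller sample sizes. The improved estimators in Theorems 4.2 and 5.2(i) are explicit, but we have not tried to maximize their gain.

**6B.** *Data-dependent parameters.* Hjort also considered strength functions that depend on the observed past, and suggested a minimax property for $c=Y^{1/2}$ in a dynamic framework. Our theorems do not cover such choices.

**6C.** *Larger models.* Lemma 2.1 makes no use of the survival structure. It may be useful for Markov chains and for Cox regression, where its conditions remain to be verified.

## APPENDIX

The lemma below was used for Theorem 5.2(ii). Its proof relies on Carlson's theorem [Titchmarsh (1939), Section 5.81]: a function that is holomorphic and $O(e^{k|\zeta|})$ on $\operatorname{Re}\zeta\ge0$, with $k<\pi$, and that vanishes at $0,1,2,\dots$, vanishes identically.

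**LEMMA A.1.** *Let $\kappa\ge1$, and let $f_1,f_2$ be continuous on $[0,1]$ with $f_1+f_2>0$. Put*

$$
\varphi_n(\lambda)=\psi(n+\kappa)+\log\frac\lambda{n+\lambda},\qquad u_y(\lambda)=\lambda^y\{\varphi_n(\lambda)-\psi(y+\kappa)\}.
$$

*There are integers $n_0>K\ge2$ with the following property. For each $n\ge n_0$ there are numbers $\beta_1,\beta_2\ge0$ and polynomials $P_y$ of degree at most $y$ such that*

$$
\beta_1\lambda f_1(q)+\beta_2\lambda^2f_2(q)+\sum_{y=1}^Ku_y(\lambda)P_y(q)\ge\sum_{y=1}^K\lambda^y \tag{A.1}
$$

*for all $\lambda>0$ and $q\in[0,1]$.*

PROOF. The functions $\varphi_n$ are increasing and converge to $\log\lambda$ locally uniformly. For a constant $C$, they satisfy

$$
\varphi_n(\lambda)\le\log\lambda+C,\qquad|\varphi_n(\lambda)|\le|\log\lambda|+\lambda+C. \tag{A.2}
$$

Fix $y\ge2$. For large $n$ we have $u_y\ge\lambda^y$ whenever $\log\lambda\ge\psi(y+\kappa)+2$. For smaller $\lambda$, (A.2) bounds $(\lambda^y-u_y)/\lambda$. So there is a constant $C_y\ge0$ such that, for all large $n$,

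$$
\lambda^y\le u_y(\lambda)+C_y\lambda,\qquad\lambda>0. \tag{A.3}
$$

It is therefore enough to obtain (A.1) with $\lambda$ as its right side. One then multiplies by $1+\sum_{y=2}^KC_y$ and adds $\sum_{y=2}^Ku_y$.

Consider the convex hull of the vectors

$$
\Big(f_1(q),\ \lambda f_2(q),\ \big(u_y(\lambda)q^l/\lambda\big)_{1\le y\le K,\ 0\le l\le y}\Big),\qquad\lambda>0,\ q\in[0,1].
$$

Consider also the cone of vectors whose first two coordinates are nonpositive and whose other coordinates vanish. If these two sets are a positive distance apart, some linear functional is nonpositive on the cone and at least 1 on the hull. Its coefficients give the required inequality.

So if the lemma is false, the distance is zero for every $K$ and some $n=n_K\ge K$. There are then finitely supported probability measures $\sigma_K$ on $(0,\infty)\times[0,1]$ with

$$
\int f_1\,d\sigma_K\le\frac1K,\qquad\int\lambda f_2\,d\sigma_K\le\frac1K,\qquad\Big|\int\frac{u_yq^l}\lambda\,d\sigma_K\Big|\le\frac1K
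$$

for $1\le y\le K$ and $0\le l\le y$.

By (A.3), every positive moment of $\lambda$ stays bounded as $K\to\infty$. The case $y=1$, $l=0$ and (A.2) bound $\int\log\lambda\,d\sigma_K$ from below. Thus $\int|\log\lambda|\,d\sigma_K$ stays bounded, and the $\sigma_K$ are tight. Let $\sigma$ be a subsequential limit. It has all positive moments in $\lambda$. The moment bounds and (A.2) give uniform integrability, so

$$
\int f_1\,d\sigma\le0,\qquad\int\lambda f_2\,d\sigma\le0, \tag{A.4}
$$

and

$$
\int\lambda^{y-1}\{\log\lambda-\psi(y+\kappa)\}q^l\,d\sigma=0\qquad\text{for all integers }y\ge\max(2,l). \tag{A.5}
$$

Define

$$
M_l(\zeta)=\frac1{\Gamma(\zeta+\kappa)}\int\lambda^{\zeta-1}q^l\,d\sigma .
$$

This function is holomorphic for $\operatorname{Re}\zeta>1$ and continuous up to the boundary. Equation (A.5) says that $M_l'$ vanishes at all large integers.

To bound its growth, note that $\log\int\lambda^{x-1}d\sigma$ is convex in $x>1$. By (A.5), its derivative at an integer $y\ge2$ is $\psi(y+\kappa)$. Hence

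$$
(\log M_0)'(x)\le\psi(x+1+\kappa)-\psi(x+\kappa)=1/(x+\kappa),
$$

so $M_0(x)=O(x)$. For $a\ge\frac12$ and real $v$, the product formula for the gamma function gives

$$
\Big|\frac{\Gamma(a)}{\Gamma(a+iv)}\Big|^2=\prod_{k\ge0}\Big\{1+\frac{v^2}{(a+k)^2}\Big\}\le\cosh\pi v .
$$

Therefore $|M_l(x+iv)|\le M_0(x)e^{\pi|v|/2}$. Cauchy's estimate shows that $M_l'(\zeta)=O(e^{2|\zeta|})$ on $\operatorname{Re}\zeta\ge2$. Carlson's theorem, applied to an integer translate of $M_l'$, shows that $M_l$ is constant.

The identity $M_l(1)=M_l(2)$ reads $\int\lambda q^l\,d\sigma=(1+\kappa)\int q^l\,d\sigma$, for every $l$. By polynomial approximation the same holds with $f_2(q)$ in place of $q^l$. Now (A.4) gives $\int(f_1+f_2)\,d\sigma\le0$, a contradiction. □
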